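# Sharp Limits on the Gain from Optimal Break Tests in Gaussian Linear Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far any test for a break at an unknown date can improve on the supremum Wald test, the limiting member of the exponential class of Gupta and Seo (2025). The regression has Gaussian errors of known variance and a fixed or growing number of exogenous regressors with stable second moments. The level tends to zero, the break is of the order of the detection threshold, and dates are weighted uniformly on the log-odds scale. Above the threshold, the type II error of the supremum test exceeds the minimum by a factor that rises to $2e^{-\gamma}\approx1.123$, where $\gamma$ is Euler's constant. Below it, the test keeps more than $2/e$ of the maximal power. At the threshold, its power can be matched at $e^{1/2-\gamma}\approx0.926$ times its level and at no smaller multiple. The harmonic mean of the Chow p-values achieves this. The constant $2e^{-\gamma}$ also arises at every fixed level, for large breaks in the growing-dimension limit.

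## 1. Introduction

This paper gives sharp lower bounds on the error of any test for a structural break at an unknown date in a Gaussian linear model whose dimension $p$ may grow with the sample size. The bounds have closed forms, and they show how much is lost by maximizing the Wald statistic over dates instead of averaging it optimally.

The supremum test of Andrews (1993) and the exponential tests of Andrews and Ploberger (1994) are the standard procedures for this problem. Gupta and Seo (2025) extend the exponential tests to growing $p$, with a tuning constant $\mathfrak c$ that represents the size of the break. They observe that the supremum test is then the limit of their optimal tests as $\mathfrak c\to\infty$, and they use this limiting member in their numerical work. Their optimality theorem covers only fixed $\mathfrak c$. It leaves open whether the limit inherits optimality and, if not, how much better another test can be.

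Earlier comparisons do not answer this. For fixed $p$, Andrews and Ploberger (1995) prove that the supremum test beats any given competitor at sufficiently distant alternatives, but the competitor may not change with the alternative. Kim and Perron (2009) compare approximate Bahadur slopes, which are on a logarithmic scale. The high-dimensional lower bounds of Liu, Gao and Samworth (2021) and Cho, Kley and Li (2024) concern rates. Chan and Walther (2013) compare scans with averaged likelihood ratios through their detection boundaries.

Two results from other fields are closer to ours. Siegmund (2001) found, in numerical comparisons for genome scans, that averaging gains little over the maximum. In sequential detection, Shiryaev (1963) and Pollak and Siegmund (1985) expanded the expected delays of the CUSUM and Shiryaev–Roberts rules. The constants $3/2$ and $1+\gamma$ in their expansions reappear in our threshold case. We know of no earlier sharp evaluation of the retrospective power envelope, even for $p=1$.

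We let the level tend to zero, as slowly as desired, and measure a break by a strength $s\in(0,\infty)$ that equals one at the detection threshold. With dates weighted uniformly in log-odds, the comparison is governed by
$$
r(s)=\frac{2s}{1+s}\,\Gamma(1+1/s)^s, \tag{1.1}
$$
whatever the growth of $p$, subject to a stability condition on the design. For $s>1$, $r(s)$ is the limiting ratio of the type II error of the supremum test to the smallest possible one. For $s<1$, it is the limiting ratio of its power to the largest possible one. It increases from $2/e$ to $2e^{-\gamma}$. The supremum test is therefore not optimal, but little can be gained on average. At the least favourable date, in contrast, the ratio of type II errors is unbounded in $s$.

These results follow from a power formula for a class of averaging tests. Each behaves like a Chow test that knows the date but is run at a random level, and we find the law of that level. The proof uses the change of measure of Siegmund and Yakir (2000) and the sojourn method of Berman (1982), with estimates that are uniform in $p$. Like the likelihood ratio analysis of Gupta and Seo, it needs Gaussian errors of known variance and strictly exogenous regressors.

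Section 2 sets out the model and the bounds. Section 3 studies the tests that attain them. Section 4 treats large breaks at a fixed level, and Section 5 gives numerical values. Proofs are in the appendices.

## 2. Optimal Testing

### 2.1. Structural Break in Gaussian Regression

Consider
$$
y_t=x_t'\beta+x_t'\delta\,1\{t>k\}+e_t,\qquad t=1,\dots,T,
$$
with $x_t\in\mathbb R^p$, where $p=p_T\ge1$. The null hypothesis is $\delta=0$. The date lies in $\mathcal K=\{k:k/T\in\Psi\}$, where $\Psi=[c_1,c_2]$ and $0<c_1<c_2<1$. Limits are taken as $T\to\infty$, and $c,C$ denote generic positive constants.

**Assumption 1.** The $e_t$ are i.i.d. $N(0,1)$. The regressors are nonrandom and have full rank.

Regressors independent of the errors are handled by conditioning. Let $\hat e_t$ be the full-sample least squares residuals and put
$$
V_k=\sum_{t\le k}x_tx_t',\quad \Sigma_k=V_k-V_kV_T^{-1}V_k,\quad \zeta_k=\sum_{t\le k}x_t\hat e_t,\quad W_k=\zeta_k'\Sigma_k^{-1}\zeta_k .
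$$
Thus $W_k$ is the Wald (Chow) statistic with known variance. Under a break at $k$ it is $\chi^2_p(\lambda)$ with $\lambda=\delta'\Sigma_k\delta$, and we write $f_\lambda$ for its density. The supremum test rejects when $\max_{k\in\mathcal K}W_k$ is large.

Let $\alpha=\alpha_T$ be the level, let $\ell=\log(1/\alpha)$, and define
$$
\tau=T^{-1}+\max_{k\le T}\big\|V_T^{-1/2}V_kV_T^{-1/2}-(k/T)I_p\big\|,
$$
using the spectral norm.

**Assumption 2.** $\alpha\to0$ and $\tau(\sqrt{p\ell}+\ell)\to0$.

Gupta and Seo impose a condition of the form $\tau\sqrt p\to0$. Under it, Assumption 2 holds whenever $\alpha\to0$ slowly enough.

We measure dates by their log-odds $u_k=\log\{k/(T-k)\}$. Let $\mathcal U$ be the image of $\Psi$ on this scale, $L$ its length, and $\langle\cdot\rangle$ the average over $\mathcal U$. Fix a continuous positive function $j$ on $\mathcal U$ with $\langle j\rangle=1$. Date $k$ receives weight $J_k\propto j(u_k)(u_{k+1}-u_k)$, with $\sum_{\mathcal K}J_k=1$.

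For a test $\varphi$, let $\Pi_k(\varphi)$ be its power at date $k$, averaged over $\Sigma_k^{1/2}\delta$ uniform on the sphere of radius $\sqrt\lambda$. Here $\beta$ is chosen so that the full-sample least squares estimate has mean zero. This choice does not affect tests based on the $W_k$. The weighted average power is $\Pi(\varphi)=\sum_kJ_k\Pi_k(\varphi)$.

Let $w$ be the largest root of
$$
L(w-p)f_0(w)=\alpha. \tag{2.1}
$$
The left side is the leading term of DeLong's (1981) approximation to the size of the supremum test. Put
$$
m=\frac{(w-p)^2}{w},\qquad \kappa=\frac{w-p}{2w},\qquad \Pi^0=P\{\chi_p^2(\lambda)>w\},\qquad d=\frac{f_\lambda(w)}{\kappa}.
$$

**Assumption 3.** The positive root $s_T$ of $(1-p/w)s_T^2+(p/w)s_T=\lambda/(w-p)$ converges to some $s\in(0,\infty)$.

For fixed $p$ we have $s=\lim\sqrt{\lambda/(2\ell)}$, and for $p/\ell\to\infty$ we have $s=\lim\lambda/(2\sqrt{p\ell})$. Since $m\to\infty$ (Lemma C.1), Chebyshev's inequality gives $\Pi^0\to0$ if $s<1$ and $\Pi^0\to1$ if $s>1$.

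### 2.2. Asymptotic Power Envelope

Let $\Pi^*(a)$ be the largest value of $\Pi(\varphi)$ among all tests of size at most $a\alpha$, and define
$$
c_s=\frac{\langle j^{1/s}\rangle^s}{s^2\,\Gamma(1+1/s)^s}.
$$

**Theorem 2.1.** *Let Assumptions 1–3 hold.*

*(i) If $s<1$, then $\Pi^*(1)\sim c_s\Pi^0$.*

*(ii) If $s>1$, then $1-\Pi^*(1)\sim c_s(1-\Pi^0)$.*

*(iii) If $s=1$, then for every fixed $a>0$,*
$$
\Pi^*(a)=\Pi^0+d\{1+\gamma+\langle j\log j\rangle+\log a+o(1)\}.
$$

*With $j=1$, the same expansions hold for the largest attainable value of $\min_k\Pi_k(\varphi)$.*

**Theorem 2.2.** *Let Assumptions 1–3 hold, and let $\varphi_{\sup}$ be the supremum test of size $\alpha$. Then $\Pi(\varphi_{\sup})$ satisfies (i) and (ii) with $2/\{s(s+1)\}$ in place of $c_s$. For $s=1$ it equals $\Pi^0+d\{3/2+o(1)\}$. For $\min_k\Pi_k(\varphi_{\sup})$, the corresponding constants are $1/s$ and $1$.*

Comparing the two theorems gives the room for improvement.

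**Corollary 2.3.** *Let Assumptions 1–3 hold with $j=1$. Then*
$$
\frac{\Pi(\varphi_{\sup})}{\Pi^*(1)}\to r(s)\quad\text{if }s<1,\qquad 
\frac{1-\Pi(\varphi_{\sup})}{1-\Pi^*(1)}\to r(s)\quad\text{if }s>1 .
$$
*The function $r$ is strictly increasing, with $r(0+)=2/e$, $r(1)=1$ and $r(\infty)=2e^{-\gamma}$. If $s=1$, then eventually $\Pi^*(a)<\Pi(\varphi_{\sup})$ for each $a<e^{1/2-\gamma}$, and $\Pi^*(a)>\Pi(\varphi_{\sup})$ for each $a>e^{1/2-\gamma}$.*

*If each test is judged at its least favourable date, the two limits become $s\,\Gamma(1+1/s)^s$, and $e^{1/2-\gamma}$ becomes $e^{-\gamma}$.*

The additional loss at the least favourable date occurs at the ends of $\Psi$, where the supremum draws on neighbouring dates from one side only.

## 3. A Class of Tests Attaining the Envelope

### 3.1. Power of Averaging Tests

Put $z_k=\kappa(W_k-w)$. Let $g=g_T$ be positive and nondecreasing, with $g(0)=1$. A test that rejects for large values of $\sum_kJ_kg(z_k)$ has *index* $\nu\in(0,\infty)$ if
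$$
(\log g)'(z)\to1/\nu\quad\text{uniformly on }|z|\le\sqrt m .
$$
We give the supremum test index zero. A sequence of dates is *interior* if $m\,\mathrm{dist}(u_k,\partial\mathcal U)\to\infty$.

Let $G_1,G_2$ be independent Gamma$(\nu,1)$ variables, and let $U_1,U_2$ be independent and uniform on $(0,1)$. Define
$$
\xi_\nu=\Gamma(1+\nu)\big(G_1^{-1}+G_2^{-1}\big)^\nu,\qquad \xi_0=1/\min(U_1,U_2).
$$
Finally, let $\mathcal L_s(x)=(x^{1-s}-1)/(1-s)$, with $\mathcal L_1=\log$.

**Theorem 3.1.** *Let Assumptions 1–3 hold. Let $\varphi$ have index $\nu\in[0,\infty)$ and size $(a+o(1))\alpha$, where $a>0$. Then $\max_k|\Pi_k(\varphi)-\Pi^0|=O(d)$, and along every interior sequence of dates*
$$
\Pi_k(\varphi)=\Pi^0+d\left\{E\,\mathcal L_s\!\left(\frac{a\,j(u_k)^\nu}{\langle j^\nu\rangle}\,\xi_\nu\right)+o(1)\right\}. \tag{3.1}
$$
*For the supremum test, $\min_k\Pi_k(\varphi)$ satisfies (3.1) with $1/U_1$ in place of $\xi_0$.*

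The proof of Theorem 2.1 shows that every test of index $1/s$ attains the average power envelope. The Gupta–Seo statistic, computed from the $W_k$, averages $\exp\{\mathfrak c(W_k-p)/(2\sqrt p)\}$. Its index is $\lim2\kappa\sqrt p/\mathfrak c$ when this limit is positive and finite. For $p/\ell\to\infty$ it therefore attains the envelope with $\mathfrak c\sim2s\sqrt\ell$. In particular, $\mathfrak c=2\sqrt\ell$ does so at every break of threshold strength.

### 3.2. A Test Without Tuning Constants

Let $P_k=\int_{W_k}^\infty f_0$ be the Chow p-value, and let $\bar P=(\sum_kJ_k/P_k)^{-1}$. The near-validity of such averages is known in other settings (Chan, 2009; Wilson, 2019). Here the harmonic mean is also efficient.

**Corollary 3.2.** *Under Assumptions 1–3, the test that rejects when $\bar P<\alpha$ has index one and size $(1+o(1))\alpha$. For $s=1$ it attains the expansion in Theorem 2.1(iii) with $a=1$. If $j=1$ and $0<s<2$, its power $\Pi_k$ eventually exceeds that of $\varphi_{\sup}$ along every interior sequence of dates.*

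## 4. Sequential Limit

So far $2e^{-\gamma}$ has appeared only as a limit of $r(s)$, with a vanishing level. We now fix the level, pass to the growing-dimension limit, and then let the break grow.

In log-odds time, the null limit that Gupta and Seo obtain for $(W_k-p)/\sqrt{2p}$ under Gaussian errors is a centered Gaussian process $Z$ on $[0,L]$ with covariance $e^{-|u-v|}$. A local break at $v$ adds the mean $\mu e^{-|u-v|}$. We take this experiment as given. When $v$ is uniform, the most powerful test rejects for large $\int e^{\mu Z(u)}du$. This is their exponential test with $\mathfrak c=\sqrt2\mu$.

**Proposition 4.1.** *In this experiment, for any fixed $\alpha\in(0,1)$ and $L>0$, the ratio of the type II error of the supremum test to that of the most powerful test tends to $2e^{-\gamma}$ as $\mu\to\infty$.*

Thus the optimal tests converge to the supremum test, but keep a fixed proportional advantage at the alternatives for which they are designed.

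## 5. Numerical Illustration

Table 1 evaluates the limits in Corollary 2.3.

**Table 1.** The supremum test relative to the best test. Entries are ratios of powers for $s<1$ and of type II errors for $s>1$.

| $s$ | $\to0$ | $1/4$ | $1/2$ | $2$ | $4$ | $\to\infty$ |
|---|---|---|---|---|---|---|
| Average over dates | 0.736 | 0.885 | 0.943 | 1.047 | 1.080 | 1.123 |
| Least favourable date | 0.368 | 0.553 | 0.707 | 1.571 | 2.700 | $\infty$ |

For general weights, the limiting ratio of type II errors is $r(s)/\langle j^{1/s}\rangle^s$. By Jensen's inequality this is less than $2e^{-\gamma-\langle\log j\rangle}$. The bound is about $1.15$ for dates uniform in calendar time on $[0.15,0.85]$.

## 6. Conclusion

In the Gaussian model with exogenous regressors, the optimality of exponential break tests does not pass to their supremum limit. At small levels, the average loss is described by one function of the strength of the break, the same in every dimension. A larger loss occurs at the ends of the trimming interval. We have not treated estimated variances or lagged dependent variables, and at a fixed level we have treated only large breaks.

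## Appendix A. Proof of Theorem 3.1

Let $B$ be a two-sided standard Brownian motion, and put
$$
X(t)=B(t)-|t|/2,\qquad X^*=\sup_tX(t),\qquad S_\nu=\int_{\mathbb R}e^{X(t)/\nu}dt .
$$
The supremum on each half-line is standard exponential, so $e^{X^*}$ has the law of $\xi_0$. We use two published identities.

First, $\int_0^\infty e^{\sigma B(t)-bt}dt$ has the law of $2/(\sigma^2G)$, where $G$ is Gamma$(2b/\sigma^2,1)$ and $b,\sigma>0$ (Dufresne, 1990). Hence $S_\nu$ has the law of $2\nu^2(G_1^{-1}+G_2^{-1})$.

Second, $E(e^{X^*}/S_1)=1/2$. This is the representation of the Pickands constant $H_1=1$ in Dieker and Yakir (2014), with time rescaled by two.

Since $G_1+G_2$ is independent of the beta variable $G_1/(G_1+G_2)$,
$$
E\big(G_1^{-1}+G_2^{-1}\big)^q=\frac{\Gamma(2\nu-q)\,\Gamma(\nu-q)^2}{\Gamma(\nu)^2\,\Gamma(2\nu-2q)},\qquad q<\nu. \tag{A.1}
$$
Taking $q=\nu-1$ gives
$$
S_\nu^\nu\big/\big(2ES_\nu^{\nu-1}\big)\overset{d}{=}\xi_\nu. \tag{A.2}
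$$

Put $\pi_l=mLJ_l$ and $Q=\sum_{l\in\mathcal K}\pi_lg(z_l)$. For fixed $h$, define a rejection region and a random variable by
$$
\mathcal R_h=\{Q>e^{h/\nu}\},\quad Y(u)=\nu\log\{j(u)S_\nu\}\qquad\text{if }\nu>0,
$$
$$
\mathcal R_h=\{\max_{\mathcal K}z_l>h\},\quad Y(u)=X^*\qquad\text{if }\nu=0.
$$
Write $P_0$ for the null law and $\rho_k=P_0(\mathcal R_h\mid\zeta_k)$.

*Step 1: conditional rejection probabilities.* Given $k$, put $t_l=m(u_l-u_k)$. The mesh of this grid is $O(m/T)=o(1)$, and $\pi_l\sim j(u_l)(t_{l+1}-t_l)$. Let block $n$ consist of the $l\in\mathcal K$ with $n\le|t_l|<n+1$. Each block has bounded $\pi$-mass.

For $\nu>0$ and large $T$,
$$
g(z)\le\exp\{\max(z,-\sqrt m)/(2\nu)\},\qquad z\le0. \tag{A.3}
$$
Suppose that $z_l\le-y-\epsilon n$ throughout each block $n\ge K$, where $y\ge0$. By (A.3), these blocks contribute at most $Ce^{-(y+\epsilon K)/(2\nu)}+o(1)$ to $Q$, with $C$ independent of $y$ and $K$. Lemma C.2(b) bounds the probability that the supposition fails.

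First take $y=0$ and $K$ large, and apply Lemma C.2(a) to the other blocks. Along interior dates with $u_k\to u$ and $z_k\to z$, we obtain, conditionally on $\zeta_k$,
$$
(Q,\ \max_lz_l)\Rightarrow\big(e^{z/\nu}j(u)S_\nu,\ z+X^*\big). \tag{A.4}
$$
The convergence of the second coordinate does not involve $g$. Both coordinates of the limit have continuous laws, so for every $\nu\ge0$,
$$
\rho_k\to P\{z+Y(u)>h\}. \tag{A.5}
$$

Next take $K=0$ and $y$ so large that the supposition excludes $\mathcal R_h$. For every $\theta\in(0,1)$ and all $k\in\mathcal K$, this gives
$$
\rho_k\le Ce^{\theta z_k}\qquad\text{if }-\sqrt m\le z_k\le0. \tag{A.6}
$$
Finally, if $z_l\ge z_k/2$ whenever $|t_l|\le1$, then $Q\ge c\,g(z_k/2)$. This forces rejection once $z_k$ exceeds a constant. By Lemma C.2(c), for every $\theta>0$,
$$
1-\rho_k\le Ce^{-\theta z_k}\qquad\text{if }z_k\ge0. \tag{A.7}
$$
For the supremum test (A.7) is immediate.

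*Step 2: size of the supremum test.* By (2.1), the null density of $z_k$ is $2\alpha F_0(z)/(mL)$, with $F_0$ as in Lemma C.1. We show that
$$
P_0(\max_{\mathcal K}z_l>h)\sim\alpha e^{-h}. \tag{A.8}
$$
The weights play no role in this event, so take $j=1$ in this step. Set $\pi_l=m(u_{l+1}-u_l)$ for dates beyond $\mathcal K$.

Fix $K$, and let $N=\sum\pi_l1\{z_l>h\}$, where the sum is over $\mathcal K$ extended to the right by $K/m$ in log-odds. Lemma C.1 gives $E_0N\sim2\alpha e^{-h}$. Condition on the first date $k\in\mathcal K$ with $z_k>h$ and on $\zeta_k$. By the Markov property, the conditional mean of $N$ is at least
$$
\int_0^KP\{X(t)>0\}\,dt-o(1),
$$
uniformly. This follows from Lemma C.2(a) when $z_k$ stays bounded, and from Lemma C.2(c) when $z_k\to\infty$. The integral tends to $\int_0^\infty\Phi(-\sqrt t/2)dt=2$ as $K\to\infty$, where $\Phi$ is the standard normal distribution function. This proves the upper bound in (A.8).

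For the lower bound, use the identity
$$
P_0(\mathcal R_h)=\sum_k\pi_kE_0\left[\frac{1_{\mathcal R_h}}{\sum_l\pi_le^{z_l-z_k}}\right],
$$
with both sums over $\mathcal K$. Fatou's lemma and (A.4), applied with $g(z)=e^z$, give
$$
\liminf\frac{P_0(\mathcal R_h)}{\alpha}\ge2\int e^{-z}E\frac{1\{z+X^*>h\}}{S_1}\,dz=2e^{-h}E\frac{e^{X^*}}{S_1}=e^{-h}.
$$

*Step 3: size when $\nu>0$.* Start from
$$
P_0(\mathcal R_h)=\sum_k\pi_kE_0\big[1_{\mathcal R_h}\,g(z_k)/Q\big].
$$
On $\mathcal R_h$ we have $g(z_k)/Q\le e^{-h/\nu}g(z_k)$. Fix a large $y$ and split according to the value of $z_k$.

- The part with $z_k>y$ is at most $P_0(\max z_l>y)\sim\alpha e^{-y}$.
- By (A.3), the part with $z_k<-\sqrt m$ is at most $Cme^{-\sqrt m/(2\nu)}P_0(\mathcal R_h)$, which is $o\{P_0(\mathcal R_h)\}$.
- By (A.3), (A.6) and Lemma C.1, the part with $-\sqrt m\le z_k<-y$ is at most $C\alpha\int_{-\infty}^{-y}e^{(\theta+1/(2\nu)-1)z}dz$. We choose $\theta>1-1/(2\nu)$.
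- On $|z_k|\le y$, bounded convergence and (A.4) apply.

Letting $T\to\infty$ and then $y\to\infty$ yields
$$
\frac{P_0(\mathcal R_h)}{\alpha}\to2\left\langle\int e^{-z}E\frac{1\{z+Y(\cdot)>h\}}{S_\nu}\,dz\right\rangle=2e^{-h}\langle j^\nu\rangle ES_\nu^{\nu-1}. \tag{A.9}
$$
Choose $h$ so that $P_0(\mathcal R_h)/\alpha\to a$. By (A.2), (A.8) and (A.9), for every $\nu\ge0$,
$$
e^{Y(u)-h}\overset{d}{=}a\,j(u)^\nu\xi_\nu/\langle j^\nu\rangle. \tag{A.10}
$$

*Step 4: power.* Under a break at $k$, with $\beta$ as in Section 2.1, the likelihood ratio against the null with $\beta=0$ is $\exp(-\delta'\zeta_k-\lambda/2)$. It depends only on $\zeta_k$, so $\rho_k$ is also the conditional rejection probability under the break. Its average over directions is $\Lambda(W_k)$, where $\Lambda=f_\lambda/f_0$. Under the averaged alternative, $z_k$ has density $d\,F_\lambda(z)$, and
$$
\Pi_k(1_{\mathcal R_h})-\Pi^0=E\big[\rho_k-1\{z_k>0\}\big].
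$$
Since $\Lambda$ is increasing and $\Lambda(w)\alpha=mLd/2$, Lemma C.1(iii) bounds the contribution of $z_k<-\sqrt m$ by
$$
\Lambda(w-\sqrt m/\kappa)\,P_0(\mathcal R_h)\le Cme^{-s\sqrt m/2}d=o(d).
$$
On $z\ge-\sqrt m$ we have $F_\lambda(z)\le3e^{(s-1+o(1))z}$. Apply (A.6) with $\theta>1-s$ and (A.7) with $\theta>s$. This gives an integrable bound that is uniform in $k$, and proves the $O(d)$ claim. At interior dates with $u_k\to u$, dominated convergence and (A.5) give
$$
\frac{\Pi_k(1_{\mathcal R_h})-\Pi^0}{d}\to\int\big[P\{z+Y(u)>h\}-1\{z>0\}\big]e^{(s-1)z}dz=E\,\mathcal L_s\big(e^{Y(u)-h}\big).
$$
For each $\epsilon>0$, the rejection region of $\varphi$ eventually lies between $\mathcal R_{h+\epsilon}$ and $\mathcal R_{h-\epsilon}$, by (A.8) and (A.9). The last limit is continuous in $h$, so (A.10) proves (3.1).

For the supremum test at the first date of $\mathcal K$, the same argument applies with $\sup_{t\ge0}X(t)\overset d=\log(1/U_1)$ in place of $X^*$. Every date has at least half of $\mathcal U$ on one side. Using that side alone shows that no sequence of dates gives a smaller limit. ∎

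## Appendix B. Proofs of Remaining Results

**Proof of Theorem 2.1.** The likelihood ratio of the weighted alternative against the null with $\beta=0$ is $\sum_kJ_k\Lambda(W_k)$. Its null law does not depend on $\beta$. By Lemma C.1(iii), the test based on it has index $\nu=1/s$. By (A.9) and the Neyman–Pearson lemma, $\Pi^*(a)$ eventually lies between the powers of two such tests with sizes $(a\pm\epsilon+o(1))\alpha$.

Average (3.1) over $k$. Dates within $m^{-1/2}$ of $\partial\mathcal U$ have total weight $o(1)$ and contribute $o(d)$. Letting $\epsilon\to0$, we get
$$
\Pi^*(a)=\Pi^0+d\Big\{\big\langle j\,E\mathcal L_s\big(aj^{1/s}\xi_{1/s}/\langle j^{1/s}\rangle\big)\big\rangle+o(1)\Big\}.
$$
By (A.1),
$$
E\xi_{1/s}^{1-s}=s^{-2}\Gamma(1+1/s)^{-s},\qquad E\log\xi_1=1+\gamma .
$$
This proves (iii). Together with Lemma C.1(iv), it also proves (i) and (ii).

The minimum over dates cannot exceed the average with $j=1$. For the converse, use the test of index $1/s$ and size at most $a\alpha$, with uniform weights on a fixed interval of log-odds length $L'>L$ that contains $\mathcal U$ in its interior. Equation (2.1) for this interval and level $\alpha L'/L$ has the same root $w$. Every date in $\mathcal K$ is now interior, so (3.1) holds uniformly on $\mathcal K$ with $aL/L'$ in place of $a$. Let $L'\downarrow L$. ∎

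**Proof of Theorem 2.2.** Apply Theorem 3.1 and Lemma C.1(iv), with
$$
E\xi_0^{1-s}=\frac2{s(s+1)},\quad E\log\xi_0=\frac32,\quad EU_1^{s-1}=\frac1s,\quad E\log\frac1{U_1}=1.\qquad∎
$$

**Proof of Corollary 2.3.** Only the shape of $r$ remains to be shown. With $\nu=1/s$ we have $\log\{r(s)/2\}=A(\nu)/\nu$, where $A(\nu)=\log\Gamma(1+\nu)-\nu\log(1+\nu)$. Now $A(0)=0$ and
$$
A''(\nu)=\sum_{n\ge2}(n+\nu)^{-2}-(1+\nu)^{-1}<0 .
$$
Hence $A(\nu)/\nu$ decreases strictly from $A'(0)=-\gamma$. By Stirling's formula its limit at infinity is $-1$. ∎

**Proof of Corollary 3.2.** Take $g(z)=\int_w^\infty f_0\big/\int_{w+z/\kappa}^\infty f_0$. For $|z|\le\sqrt m$, replacing $w$ by $w+z/\kappa$ changes $m$ and $\kappa$ by factors $1+o(1)$. Lemma C.1(ii) then shows that the $\chi^2_p$ hazard rate there is $\kappa(1+o(1))$, so the index is one. Also $Q=(2+o(1))\alpha/\bar P$, and (A.9) gives the size. Attainment at $s=1$ follows from (3.1), as does the improvement at $s=1$, since $1+\gamma>3/2$.

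For $s\ne1$, (A.1) gives
$$
D(s):=\log\frac{E\xi_1^{1-s}}{E\xi_0^{1-s}}=\log\frac{\Gamma(s+2)\Gamma(s+1)^2}{\Gamma(2s+1)} .
$$
The last expression vanishes at $0,1,2$ and tends to infinity with $s$. The duplication formula and the integral for the trigamma function give
$$
D''(s)=\int_0^\infty te^{-st}\,\frac{e^{-2t}+e^{-t}-e^{-t/2}}{1-e^{-t}}\,dt .
$$
The integrand changes sign once, from positive to negative, at some $t_0$. So $e^{st_0}D''(s)$ has a positive derivative, and $D$ has at most three zeros counted with multiplicity. It follows that $D>0$ on $(0,1)$, which means higher power, and $D<0$ on $(1,2)$, which means a smaller type II error. ∎

**Proof of Proposition 4.1.** All expectations are under the null. The variable
$$
\bar Z=\frac{Z(0)+Z(L)+\int_0^LZ}{2+L}
$$
has covariance $2/(2+L)$ with every $Z(u)$. It is therefore independent of the increments of $Z$. Let $\phi$ be its normal density. Put
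$$
Z^*=\max Z,\qquad Z^\circ=Z^*-\bar Z,\qquad I_\mu=2\mu^2\int_0^Le^{\mu(Z(u)-Z^*)}du .
$$
Both $Z^\circ$ and $I_\mu$ are functions of the increments. The likelihood ratio is a constant multiple of $I_\mu e^{\mu Z^*}$.

Let $b$ be the critical value of the supremum test, and put $f^*=E\phi(b-Z^\circ)>0$. Condition on the increments and expand. By Lemma C.3, for fixed $h$,
$$
P\{Z^*\le b+(h-\log I_\mu)/\mu\}=1-\alpha+\mu^{-1}f^*(h-E\log I)+o(\mu^{-1}).
$$
So the most powerful test accepts when $Z^*\le b+(h_\mu-\log I_\mu)/\mu$, where $h_\mu\to E\log I$.

For any function $t$ of the increments,
$$
E\big[I_\mu e^{\mu Z^*};\,Z^*\le b+t/\mu\big]=\frac{e^{\mu b}}{\mu}\,E\left[I_\mu e^{t}\int_0^\infty e^{-y}\phi\Big(b-Z^\circ+\frac{t-y}\mu\Big)dy\right].
$$
By Lemma C.3, the expectation on the right tends to $f^*EI$ for $t=0$. It tends to $f^*e^{E\log I}$ for $t=h_\mu-\log I_\mu$. The ratio of these limits is $4/(2e^\gamma)$. ∎

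## Appendix C. Lemmas

We use the relations $\kappa w=(w-p)/2\ge m/2$, $\kappa(w-p)=m/2$ and $\kappa^2w=m/4$. Write $F_\lambda(z)=f_\lambda(w+z/\kappa)/f_\lambda(w)$.

**Lemma C.1.** *Let Assumptions 2 and 3 hold.*

*(i) $m\to\infty$ and $\eta:=\tau(w-p)\to0$. In particular, $\tau m\to0$.*

*(ii) $F_0(z)\to e^{-z}$ locally uniformly, $F_0(z)\le3e^{-z}$ for $z\ge-\kappa w/2$, and $\int_w^\infty f_0\sim f_0(w)/\kappa$. This part holds for any sequence $w>p$ with $m\to\infty$.*

*(iii) The function $z\mapsto\log\Lambda(w+z/\kappa)$ is increasing and concave. Its derivative tends to $s$ uniformly on $|z|\le\sqrt m$. Hence $F_\lambda(z)\to e^{(s-1)z}$, and $F_\lambda(z)\le F_0(z)e^{s_T'z}$ for some $s_T'\to s$.*

*(iv) $\Pi^0\sim d/(1-s)$ if $s<1$, and $1-\Pi^0\sim d/(s-1)$ if $s>1$.*

*Proof.* We begin with (ii). With $x=z/(\kappa w)>-1$,
$$
F_0(z)=(1+x)^{-1}\exp\big[-z+\tfrac p2\{\log(1+x)-x\}\big]\le2(1+x)^{-1/2}e^{-z}. \tag{C.1}
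$$
Since $|x|\le2|z|/m$ and $px^2\le4z^2/m$, the limit and the bound follow. Dominated convergence gives the tail formula.

For (i), note that $\sqrt p\,f_0(p+K\sqrt p)$ is bounded away from zero uniformly in $p$, for each fixed $K>0$. So the root in (2.1) exists for small $\alpha$ and satisfies $(w-p)/\sqrt p\to\infty$. This gives $m\to\infty$. By (ii) and Chernoff's bound,
$$
\frac{2\alpha}{mL}\sim\int_w^\infty f_0\le\exp\Big\{-\frac12\int_p^w(1-p/v)\,dv\Big\}\le e^{-m/4},
$$
so $m=O(\ell)$. As $w-p\le\sqrt{mp}+m$, Assumption 2 gives $\eta\to0$.

For (iii), $\Lambda(v)=e^{-\lambda/2}\,{}_0F_1(;p/2;\lambda v/4)$ solves $4v\Lambda''+2p\Lambda'=\lambda\Lambda$. The product formula for Bessel functions gives $q:=\Lambda'/\Lambda=\sum_i(v+a_i)^{-1}$, with all $a_i>0$. Thus $q>0$ and $-q/v\le q'\le0$. The differential equation then yields
$$
\lambda\le4vq^2+2pq\le\lambda+4q .
$$
Put $v=w+z/\kappa$ with $|z|\le\sqrt m$, write $q=\kappa\sigma$, and divide by $w-p$:
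$$
(1-p/w)\sigma^2(1+o(1))+(p/w)\sigma=(1-p/w)s_T^2+(p/w)s_T+o(\sigma).
$$
So $\sigma$ is bounded. Passing to subsequences on which $p/w$ converges shows that $\sigma\to s$. The remaining claims follow from $f_\lambda=\Lambda f_0$ and concavity.

For (iv), integrate $F_\lambda$ over $z>0$ or $z<0$ and use dominated convergence. When $s>1$, (C.1) bounds the integral over $z<-\kappa w/2$ by $C\kappa w\,e^{-c\kappa w}\to0$. ∎

**Lemma C.2.** *Let Assumptions 1 and 2 and the null hypothesis hold. Then $(\zeta_l)$ is Markov over dates with $l/T$ in any fixed compact subinterval of $(0,1)$. Put $t_l=m(u_l-u_k)$. The following hold conditionally on $\zeta_k$, uniformly in $k\in\mathcal K$ and in the stated values of $\zeta_k$, for large $T$.*

*(a) If $z_k$ is bounded, the step process with value $z_l-z_k$ at $t_l$ converges weakly to $X$, in the topology of uniform convergence on compact sets.*

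*(b) For each $\theta\in(0,1)$ there is $\epsilon>0$ with the following property. For each fixed $y\ge0$ there is $C$ such that, if $z_k\le x$ and $|x|\le\epsilon m$, then*
$$
P\{z_l>-y-\epsilon n\text{ for some }l\in\mathcal K\text{ with }n\le|t_l|<n+1\}\le Ce^{\theta x-\epsilon n},\qquad n\ge0 .
$$

*(c) For all $\theta,K>0$ there is $C$ such that, if $z_k\ge0$, then $P\{\min_{|t_l|\le K}z_l<z_k/2\}\le Ce^{-\theta z_k}$.*

*Proof.* Normalize $V_T=I$. For $k\le l$ we have $\mathrm{cov}(\zeta_k,\zeta_l)=V_k(I-V_l)$. Hence $R_l=(I-V_l)^{-1}\zeta_l$ has independent Gaussian increments, with variance
$$
A_l=V_l(I-V_l)^{-1}=e^{u_l}I+O(\tau),
$$
and $W_l=R_l'A_l^{-1}R_l$. This proves the Markov property, so the two sides of $k$ are conditionally independent. Reversing the sample exchanges the sides, and it suffices to treat $l\ge k$.

The process $M_l=|R_l|^2-\mathrm{tr}A_l$ is a martingale. Put $H_l=\kappa e^{-u_l}M_l$. Since $z_l+m/2=\kappa(W_l-p)$,
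$$
|H_l-m/2-z_l|\le C\tau\kappa(W_l+p)\le C(\eta+\tau|z_l|). \tag{C.2}
$$
With $N_l=R_l-R_k$ and $\Omega_l=A_l-A_k$,
$$
M_l-M_k=2R_k'N_l+\big(|N_l|^2-\mathrm{tr}\,\Omega_l\big). \tag{C.3}
$$
Let $v=\|\Omega_l\|$ and $b_+=\max(b,0)$. Diagonalize $\Omega_l$ and use $-\log(1-x)-x\le x^2/\{2(1-x_+)\}$. For $2bv<1$ this gives
$$
\log E\big[e^{b(M_l-M_k)}\mid\zeta_k\big]\le\frac{2b^2v|R_k|^2+pb^2v^2}{1-2b_+v}. \tag{C.4}
$$

(a) We have
$$
H_l-H_k=(e^{-t_l/m}-1)H_k+e^{-t_l/m}\kappa e^{-u_k}(M_l-M_k).
$$
For bounded $t_l$, the first term is $-t_l/2+o(1)$. The process $2\kappa e^{-u_k}R_k'N_l$ is Gaussian with independent increments. Its variance is $4\kappa^2W_k\{t_l/m+O(\tau+m^{-2})\}=t_l+o(1)$, uniformly, so it converges to Brownian motion. The other martingale in (C.3), multiplied by $\kappa$, has variance $O(\kappa^2p/m^2)=O(1/m)$. It is uniformly negligible by Doob's inequality. Now apply (C.2).

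(b) Only $n\le mL$ matters. Put $D=1-e^{-n/m}$, so that $cn\le mD\le n$. Take $b=\theta\kappa e^{-u_k-n/m}$ and $\epsilon<1/(4L)$. If $z_l>-y-\epsilon n$ at a date in the block, then (C.2) shows that $H_l>0$ and
$$
bM_l\ge\theta H_l\ge\theta(m/2-y-\epsilon n)-o(1).
$$
Evaluate $v$ at the last date of the block. Then
$$
bM_k\le\theta(1-D)(m/2+x)+o(1),\qquad b|R_k|^2\le\theta(1-D)(\kappa w+x)+o(1),
$$
and $bv\le\theta\kappa(D+C/m)$. Since $1-D+Dp/w=1-2\kappa D\le1-2\theta\kappa D$, the right side of (C.4) is at most
$$
\frac{\theta^2(m/2)D(1-D+Dp/w)+\epsilon mD}{1-2\theta\kappa D}+C\le\frac{\theta^2mD}2+\frac{\epsilon mD}{1-\theta}+C .
$$
Apply Doob's maximal inequality to the submartingale $e^{bM_l}$. The logarithm of the required probability is at most
$$
\theta x-\frac{\theta(1-\theta)}2\,mD+\Big(2+\frac1{1-\theta}\Big)\epsilon n+C .
$$
For small $\epsilon$ this is at most $\theta x-\epsilon n+C$.

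(c) Suppose that $z_l<z_k/2$ and $0\le t_l\le K$. By (C.2), for large $T$,
$$
\kappa e^{-u_k}(M_l-M_k)=e^{t_l/m}H_l-H_k\le K+1-z_k/3 .
$$
Take $b=-6\theta\kappa e^{-u_k}$. Here $v\le C/m$ and $\kappa^2W_k=m/4+\kappa z_k$, so (C.4) is at most $C(1+z_k/m)$. Doob's inequality bounds the probability by $C\exp(-2\theta z_k+Cz_k/m)$. ∎

**Lemma C.3.** *In the setting of Proposition 4.1, under the null, $I_\mu$ converges in law, jointly with the increments of $Z$, to a variable $I$ independent of them. All moments of $I_\mu$ and $1/I_\mu$ stay bounded as $\mu\to\infty$. Moreover, $EI=4$ and $E\log I=\gamma+\log2$.*

*Proof.* By Girsanov's theorem, the law of $Z-Z(0)$ given $Z(0)=x$ has density
$$
\exp\Big\{\frac{x^2-Z(L)^2}4+\frac L2-\frac14\int_0^LZ^2\Big\}
$$
relative to that of $\sqrt2B$. Integrating over the standard normal $x$ gives a density bounded by $\sqrt2e^{L/2}$. The first two claims survive a change of measure with bounded density, so it suffices to prove them for $\sqrt2B$.

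Given the time of the maximum, the two pieces of a Brownian path seen from its maximum are independent Brownian meanders (Denisov, 1984). A meander of length $t$ has density $\sqrt{\pi t/2}/R(t)$ relative to a three-dimensional Bessel process $R$ started at zero (Imhof, 1984). This density has a finite second moment that does not depend on $t$.

Under the Bessel laws, scaling writes $I_\mu$ as the sum of two independent integrals $\int_0^{2\mu^2t}e^{-R}$, where $t$ runs over the lengths of the two pieces. The rescaled paths become independent of the original ones, by Blumenthal's zero–one law. This local description of the maximum is that of Asmussen, Glynn and Pitman (1995). It proves the first claim, with $I$ the sum of two independent copies of $\int_0^\infty e^{-R}$.

The Green function of $R$ at $x$ is $2x$ from the origin, and at most $2x$ from any starting point. Hence $EI=2\int_0^\infty2xe^{-x}dx=4$, and all moments of $I$ are finite by Kac's moment formula. One piece has length at least $L/2$, so for large $\mu$ its integral is at least $\exp(-\max_{[0,1]}R)$. The Cauchy–Schwarz inequality transfers both moment bounds to the meanders.

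Finally, let $\mathcal A_t=\int_0^te^{2B}$. Bougerol's (1983) identity states that $\sinh B(t)$ has the law of $N\sqrt{\mathcal A_t}$, with $N$ standard normal and independent of $B$. Since $E\log N^2=-\gamma-\log2$,
$$
E\log\mathcal A_t=2E|B(t)|+\gamma-\log2+o(1),\qquad t\to\infty .
$$
Also $E\max_{[0,t]}B=E|B(t)|$. In the Brownian case, $I_\mu$ has the law of $4\mathcal A_t\exp(-2\max_{[0,t]}B)$ with $t=\mu^2L/2$. Uniform integrability gives $E\log I=\log4+\gamma-\log2$. ∎
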